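# A Constant Price of Anarchy for Decentralized Cargo Booking with Independent Ports and Bounded Revisits

Claude

*Autonomous unpublished manuscript*

## Abstract

Some sea cargo carriers let a sales agent at each port choose which containers to book, subject to one aggregate quota per route. Caliskan Demirag and Swann showed that, under two natural sales incentives, this system can be arbitrarily worse than centralized booking as the number of ports grows. We show that commissions based on demand data remove the dependence on network size. We consider any network of cyclic routes without transshipment in which a route calls at most $\nu$ times at a port. Commissions are fixed in advance, prices and demands are independent across ports, and quotas are reallocated once the week's demand is known. For divisible cargo and a known distribution, a bid-price commission earns at least $1/(2\nu+2)$ of the expected centralized revenue. As $\nu$ grows, the best guarantee of any per-container commission is $(1-o(1))/\nu$. For indivisible containers and an unknown distribution, a randomized polynomial-time method earns $1/(12\nu+1)$, using one past week of a port's data for each route that serves it. Both results extend to bounded dependence between ports. Without data, or under arbitrary dependence, every per-container commission can lose a factor $\Omega(\log n/\log\log n)$ on $n$ ports.

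## 1 Introduction

### 1.1 Motivation

A firm that delegates decisions to local offices usually keeps two instruments. It decides how the offices are paid, and it limits how much of a shared resource each may use. If these instruments cannot keep revenue near its optimum in a large network, then a growing firm must eventually centralize.

Liner shipping gives a concrete form of this question. In the booking practice modeled by Caliskan Demirag and Swann [5], headquarters gives the agent at each port one quota for each route. The quota counts containers and ignores their destinations. The agent fills it with the cargo that pays him best, even when that cargo takes space needed at later ports. Caliskan Demirag and Swann examine commissions on revenue and on revenue per leg. With either one, even optimal quotas can earn a vanishing fraction of the centralized revenue as ports are added to a single route. Their examples leave open whether the loss comes from these two incentives or from aggregate quotas themselves. They also propose studying stochastic demand with reallocation of capacity.

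In this paper, we answer that question in a stochastic model where commissions are fixed first and quotas are reallocated after demand is seen. With the best commission and independent ports, the worst-case loss is of order $\nu$, the largest number of times that one route calls at one port. It does not grow with the number of ports or routes. Without revisits, a bid-price commission earns a quarter of the centralized revenue for divisible cargo, and half when demand is known in advance. For indivisible containers, a commission computed from a few observations earns $1/13$ in polynomial time. We also show that demand data, reallocation and some limit on dependence are each necessary.

### 1.2 Literature Review

Our work draws on price-directed decentralization, revenue management, interval scheduling, and prophet inequalities.

Prices alone do not decentralize a linear program, because a division can be indifferent among plans that differ in their use of resources [3]. Charnes et al. [6] add quantity goals to restore optimality. Here the only quantity control is one number per port and route. For that model, we know of no earlier guarantee that is independent of the number of ports.

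Bid prices are a standard control in revenue management [17]. For a central seller facing sequential arrivals, Rusmevichientong et al. [16] obtain a factor $1/2$ with reusable products, and Ma et al. [14] obtain $1/(1+L)$ when a product uses at most $L$ resources. Baek and Ma [1] extend these ideas to further constraints. The backward recursion in [16] resembles the local-ratio and two-phase algorithms for interval scheduling [2, 4]. We take from this work the idea of pricing a slot by the surplus that it can earn, and we take the route-by-route reduction of prices from [2, 4].

Splitting value into surplus and payments is the balanced-price argument of Feldman et al. [10]. That argument needs the capacity offered to a buyer to be independent of his own values. This fails in our model. Routes are cycles, they visit ports in conflicting orders, and an agent who loses space on one route changes his bookings on the others. His demand can therefore affect his own quota. Our main new tool is a screening rule (Lemma 2) whose guarantee holds despite this feedback.

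For interval requests arriving online, Im and Wang [11] and Chawla et al. [8] show that the optimal loss is of order $\log L/\log\log L$, where $L$ is the longest interval. Our headquarters sees all requests but cannot choose among an agent's requests, so the model is closer to delegation [12]. The use of samples in place of distributions follows [7, 9, 15]. As in Dütting et al. [9], we let a sample and the true demand face the same prices.

Section 2 gives the model. Section 3 presents the commissions, their guarantees and the lower bounds. Section 4 concludes, and the proofs are in the Appendix.

## 2 Models

A *route* is a cyclic sequence of *calls*, each at a port, and one leg leaves each call. The ship capacity is a positive integer that is the same on all legs of a route. We write $B_c$ for the capacity on the route of call $c$.

An *option* $e=(k,r)$ consists of an origin-destination (O-D) pair $k$ and a route $r$ that can carry it. The cargo boards at a specified call $b(e)$ at its origin. It stays aboard through a set $T(e)$ of consecutive calls that immediately follow $b(e)$. This set may be empty and does not contain $b(e)$. As in [5], there is no transshipment and the price does not depend on the route.

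The *type* $\omega_o$ of port $o$ lists the prices $p_k$ and demands $d_k$ of the O-D pairs that start there. These are nonnegative integers, and prices have a known upper bound $\bar p$. The vector $\omega$ of types in a week is random with finite support. Dependence within a port is unrestricted. We say that the dependence between ports is at most $\kappa\ge1$ if
$$\Pr(\omega_o=s,\ \omega_{-o}=s')\le\kappa\Pr(\omega_o=s)\Pr(\omega_{-o}=s')\quad\text{for all }o,s,s'.$$
Independent ports have $\kappa=1$. The condition also holds if ports are independent given a market state whose values each have probability at least $1/\kappa$.

Table 1 collects the main notation. For a vector $\pi$ and a set $S$ of calls, we write $\pi(S)=\sum_{c\in S}\pi_c$.

**Table 1: Main notation**

| Symbol | Meaning |
|---|---|
| $\nu$ | Largest number of calls of one route at one port |
| $y_e$ | Amount booked on option $e$ |
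| $x_c=\sum_{e:\,b(e)=c}y_e$ | Amount boarding at call $c$ |
| $t_c=\sum_{e:\,c\in T(e)}y_e$ | Amount staying aboard through $c$ |
| $\mathrm{Rev}(y)=\sum_{e=(k,r)}p_ky_e$ | Revenue |
| $(c,c']$ | Calls after $c$ on its route, up to and including $c'$ |

Bookings $y\ge0$ are *feasible* if they respect the demands and satisfy $x_c+t_c\le B_c$ at every call. A *commission* is a rule, fixed before $\omega$ is drawn, that pays $g_e$ per container on option $e$. The amount $g_e$ may depend on the origin's own type and may be negative. We use the three problems of [5]:

- ***Agent Problem (AP)***: The agent maximizes $\sum g_ey_e$ over his options, subject to his demands and to one quota on his total bookings on each route. He breaks ties lexicographically in a fixed order of options. We call the solution his *response*. It is a vertex of a transportation polytope, so it is integral when the quotas are.
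- ***Capacity Allocation Problem (CAP)***: Headquarters sees $\omega$ and chooses quotas to maximize revenue, subject to the responses being jointly feasible. We write $CAP(\omega)$ for the optimal value with real quotas, that is, with divisible cargo. Results for integer quotas are stated explicitly.
- ***Central Problem (CP)***: Headquarters chooses feasible bookings directly. We write $CP(\omega)$ for the optimum of this linear program, which is at least the integer optimum.

The *price of anarchy* of a commission is $\mathbb E\,CP/\mathbb E\,CAP$.

Suppose that a container is charged a *fee* $\pi_c\ge0$ for staying aboard through call $c$. The *margin* of option $e=(k,r)$ is $m_e=p_k-\pi(T(e))$. For all bookings,
$$\mathrm{Rev}(y)=\sum_e m_ey_e+\sum_c\pi_ct_c. \tag{1}$$
A *bid-price commission* pays $g_e=m_e$. It may also bar boarding at a fixed set of calls by paying $-1$ there. The first leg of a trip is thus rationed by the quota, and the later legs by their fees.

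## 3 Solution Approaches

### 3.1 Special Case: Known Demand

A natural quota is the space that remains on the ship after it unloads. This definition is circular, since the remaining space depends on all the other quotas. It nevertheless has a solution.

**Lemma 1** *Fix the types and a commission. For some pairs of a port and a route, choose a nonempty set $G$ of that route's calls at that port, such that commissions are negative at the pair's other calls. There are real quotas with feasible responses in which each chosen pair has quota $\min_{c\in G}(B_c-t_c)$ and every other pair has quota zero.*

Under these quotas, a slot is either offered to the agent or occupied by cargo that pays a fee. Balancing the two gives our first guarantee.

**Theorem 1** *If prices and demands are known in advance and cargo is divisible, then every network has a bid-price commission, with no barred calls, for which $CAP\ge CP/(\nu+1)$.*

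### 3.2 Commissions for Uncertain Demand

#### 3.2.1 Screening

A fee fixed in advance can be far below the value of a slot in a particular week. Headquarters responds by closing some calls. Suppose that a slot at call $c$ is worth $w_c\ge0$ this week. Define
$$q_c=\max_{c'\ne c}\big(w_{c'}-\pi(c,c']\big)^+,\qquad v_c=(w_c-q_c)^+, \tag{2}$$
where $c'$ ranges over the other calls of the route and an empty maximum is zero. The number $q_c$ is the largest value downstream that the fees do not cover. Call $c$ is *open* if $v_c>0$.

**Lemma 2** *Let $\pi,w\ge0$.*

*(i) Let $y$ be feasible, and let $a_c=B_c-t_c$ at open calls and $a_c=0$ elsewhere. If $x_c\le a_c$ for all $c$, then*
$$\sum_c a_cw_c+\sum_c\pi_ct_c\ge\sum_cB_cv_c.$$

*(ii) On every route, $\sum_c\min(\pi_c,q_c)\le\sum_cv_c$.*

*Both parts also hold for* cut *routes, where each route has a first call, the maximum in (2) is over later calls only, and no cargo stays aboard through the first call.*

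Part (i) holds whichever destinations the agents choose. Part (ii) limits the value lost by closing calls.

#### 3.2.2 Known Distribution

We set the fee at each call in proportion to the expected value of a slot there. Each week, headquarters gives the open calls the quotas of Lemma 1.

**Theorem 2** *Suppose that cargo is divisible and that the distribution of types is known and has dependence at most $\kappa$. Every network has a bid-price commission for which*
$$\mathbb E\,CAP\ \ge\ \max\left\{\frac1{(1+\kappa)(\nu+1)},\ \frac{1-4\kappa\nu^{-1/4}}{\nu+\nu^{3/4}}\right\}\mathbb E\,CP.$$
*If $\nu=1$, no call is barred.*

For independent ports and no revisits, the price of anarchy is at most 4. Divisibility matters little for large ships.

**Remark 1** *Suppose that the number of calls on each route is at most $\rho<1$ times its capacity. Then Theorems 1 and 2 hold for integer quotas, with the guarantees multiplied by $1-\rho$.*

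#### 3.2.3 Sample-Based (SB) Method

Theorem 2 needs the distribution, and its proof uses fixed points. The *SB* method needs neither, and it gives integer quotas for ships of any size.

For each port $o$ and each route $r$ that serves it, the method uses one observation $\tilde\omega_{o,r}$ distributed as $\omega_o$. The observations are independent of each other and of $\omega$. If ports and weeks are independent, a port served by eight routes needs eight weeks of history.

Number the routes and the O-D pairs from 1. Cut each route at an arbitrary first call. The method designates one call for each port on each of its routes. An option is *admissible* if it boards at a designated call and does not stay aboard through the first call.

We value slots as follows. Given a type $s$ of port $o$, treat its containers individually and set $u_i=0$ for each container $i$. Visit the designated calls $c$ of $o$ in increasing order of route.

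- Let $\gamma_{ic}=(m_e-u_i)^+$ if container $i$ has an admissible option $e$ at $c$, and let $\gamma_{ic}=0$ otherwise.
- Let $L_c$ consist of the $B_c$ containers with the largest $\gamma_{ic}$, or all containers if there are fewer. Break ties by index.
- Set $F_c(s)=\frac1{B_c}\sum_{i\in L_c}\gamma_{ic}$, and increase $u_i$ by $\gamma_{ic}$ for each $i\in L_c$.

The function $F_c$ involves only the fees on earlier routes and at later calls of its own route. The method has the following steps, of which the first four are performed once.

1. With probability $1/(12\nu+1)$, pay $g_e=p_k$, use the Conservative Allocation of [5] every week, and stop. That allocation maximizes revenue subject to the quotas on each route summing to at most its capacity.
2. For each port and each route serving it, designate one of the route's calls at that port uniformly at random.
3. Take the routes in increasing order and their calls from last to first. Set $\pi_c=F_c(\tilde\omega_{o,r})$ at the designated call of $o$ on $r$, and $\pi_c=0$ at undesignated calls.
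4. Let $D=\prod_cB_c$, let $N$ be the number of O-D pairs, and put $\eta=1/((N+1)D)$ and $\varepsilon=\eta/(\bar p+1)$. Pay $g_e=\varepsilon^r(m_e-k\eta)$ on each admissible option $e=(k,r)$, and $-1$ on the others.
5. Each week, set $w_c=F_c(\omega_o)$ at designated calls and $w_c=0$ elsewhere. Find the open calls of the cut routes.
6. Take the routes in increasing order and their calls from first to last. Give an open call the quota $B_c-t_c$, and give a closed designated call zero.

The factors $\varepsilon^r$ make the agent fill his routes in order. His bookings on a route then do not depend on later quotas, so Step 6 is well defined.

**Theorem 3** *On every network, the SB method runs in polynomial time and produces integer quotas with feasible responses. If the dependence is at most $\kappa$, its expected revenue is at least*
$$\frac{2}{(1+\kappa)(12\nu+1)}\,\mathbb E\,CP.$$
*The expectation is over the observations, the method's random choices and the week's types.*

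**Remark 2** *On a single route with independent ports, changing the probability in Step 1 to $1/(4\nu+1)$ gives the guarantee $1/(4\nu+1)$. On a simple cycle, as in the examples of [5], one past week therefore suffices for a fifth of the expected centralized revenue.*

### 3.3 Further Analysis of CAP

The dependence on revisits cannot be removed.

**Theorem 4** *For every $\nu$, there is a single route with known demand on which every commission has $CAP\le CP/\nu$. For $\nu=1$, there is one on which every commission has $CAP\le\frac45CP$.*

For divisible cargo and known demand, the worst-case price of anarchy of the best commission thus lies between $\nu$ and $\nu+1$. For a known distribution and fixed $\kappa$, Theorem 2 shows that it is $(1+o(1))\nu$ as $\nu\to\infty$.

Some limit on dependence is also needed.

**Theorem 5** *For every integer $K\ge1$, there are a simple cycle with $n=2(8K)^K$ ports and a distribution with dependent types for which every commission has $\mathbb E\,CAP\le(5/K)\,\mathbb E\,CP$. The price of anarchy is therefore $\Omega(\log n/\log\log n)$.*

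**Remark 3** *A commission chosen without demand data, even at random, loses the same factor on some deterministic instance. If the quotas must also be fixed in advance, the loss can be $\Omega(n)$ with independent ports and no revisits.*

## 4 Conclusions

We have studied how much revenue a carrier must give up when it controls its agents through commissions and aggregate quotas. With independent ports, weekly reallocation and some demand data, the worst-case loss is of the order of the number of revisits, whatever the size of the network. The unbounded losses in [5] can therefore be removed by changing the incentive, without adding any booking limits.

The results have several limitations. The constants for small $\nu$ remain open. Theorems 1 and 2 prove existence and give no efficient algorithm. Theorem 3 gives an algorithm, but its commission rates differ between routes by factors too large for a real contract. As in [5], headquarters sees the true demand and sales effort is not modeled. We have not tested the methods on data. It would be useful to know whether equal commission rates admit a polynomial-time guarantee, and whether one past week suffices on every network.

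## 5 Appendix

### 5.1 Proofs of Lemmas

**Proof. (Lemma 1)** The edges of the agent's polytope have directions in a finite set that does not depend on the quotas. Hence, for small $\delta>0$, his response to every quota vector is the unique maximizer of one perturbed objective $g'=g+(\delta,\delta^2,\dots)$. The unique optimum of a bounded linear program is continuous in the right-hand side. Thus each $t_c$ is a continuous function of the quotas.

Set the unchosen quotas to zero. The map that replaces each chosen quota by $\min_{c\in G}(B_c-t_c)^+$ sends the box of quotas between zero and capacity into itself. By Brouwer's theorem it has a fixed point. At that point, $x_c\le(B_c-t_c)^+$ for every call.

Suppose that $x_c+t_c>B_c$. Then $t_c>B_c$ and $x_c=0$. The preceding leg carries at least $t_c$, so it is also overloaded. Repeating this around the route shows that nothing boards at any call, which is a contradiction. The responses are therefore feasible, and the positive parts can be dropped. ■

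**Proof. (Lemma 2)** (i) Fix an option $e$ with $y_e>0$ and put $c=b(e)$. We claim that
$$v(T(e))\le q_c+\pi(T(e)). \tag{3}$$
Let $c_1,\dots,c_h$ be the open calls of $T(e)$ in sailing order. The claim is clear if $h=0$. Otherwise, (2) gives
$$v_{c_i}\le w_{c_i}-w_{c_{i+1}}+\pi(c_i,c_{i+1}]\ \ (i<h),\qquad v_{c_h}\le w_{c_h},\qquad w_{c_1}\le q_c+\pi(c,c_1].$$
Adding these inequalities proves (3). Multiplying (3) by $y_e$ and summing over options gives
$$\sum_cv_ct_c\le\sum_cq_cx_c+\sum_c\pi_ct_c\le\sum_cq_ca_c+\sum_c\pi_ct_c.$$
Add $\sum_cv_ca_c$ to both sides. At open calls, $t_c+a_c=B_c$ and $q_c+v_c=w_c$. At closed calls, $v_c=a_c=0$. This proves (i).

(ii) Define $\bar q_c\ge q_c$ as in (2), but also allow $c'=c$, with $(c,c]$ meaning the whole route. If $c^-$ is the call before $c$, then
$$\bar q_{c^-}=\big(\max(\bar q_c,w_c)-\pi_c\big)^+.$$
Indeed, the terms on the two sides agree, except for the term $w_c-\pi(c,c]-\pi_c$ on the right, which is at most $w_c-\pi_c$. This is a variant of Lindley's queueing recursion [13]. It implies
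$$v_c\ge\max(\bar q_c,w_c)-\bar q_c=\bar q_{c^-}-\bar q_c+\min\big(\pi_c,\max(\bar q_c,w_c)\big)\ge\bar q_{c^-}-\bar q_c+\min(\pi_c,q_c).$$
Summing around the route proves (ii).

On a cut route, the proof of (i) is unchanged. For (ii), insert a dummy call before the first call, with value zero and fee $\max_cw_c$. The cyclic definition then agrees with the cut definition at every real call, and the dummy has $v=0$. ■

### 5.2 Proofs of Theorems and Remarks

Throughout, $y^*$ is an optimal solution of *CP*, with boarding amounts $x^*$ and through amounts $t^*$.

**Proof. (Theorem 1)** Partition the calls into groups $G$, one for each port and route. Let $B_G$ be the route's capacity and let $H_G=\sum_{c\in G}x^*_c$. For fees $\pi$, define
$$w_G=\frac{1}{\max(H_G,B_G)}\sum_{e:\,b(e)\in G}y^*_em_e^+.$$
This is continuous in $\pi$ and lies in $[0,\bar p]$. By Brouwer's theorem, there are fees with $\pi_c=w_G$ whenever $c\in G$.

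Apply Lemma 1 to all groups. The resulting quotas are $a_G=B_G-\max_{c\in G}t_c$. An agent could book the fraction $a_G/\max(H_G,B_G)$ of $y^*_e$ on every option of positive margin in each of his groups $G$. This respects his demands and quotas, so the responses have total margin at least $\sum_Ga_Gw_G$. By (1),
$$\mathrm{Rev}\ge\sum_Gw_G\big(a_G+\max_{c\in G}t_c\big)=\sum_GB_Gw_G.$$
Since $\sum_{c\in G}t^*_c\le\nu B_G-H_G$, applying (1) to $y^*$ gives
$$CP\le\sum_Gw_G\big(\max(H_G,B_G)+\nu B_G-H_G\big)\le(\nu+1)\sum_GB_Gw_G.\qquad■$$

**Proof. (Theorem 2)** Fix $\beta\ge1$.

*Fees.* For each port and route, designate at most one call, so that each call is designated with probability exactly $1/\nu$. Make these choices independently of each other and of $\omega$, and bar all other calls. For an option from port $o$, let $\bar y_e=\mathbb E[y^*_e\mid\omega_o]$. These amounts respect the demands of $o$, and they total at most $B_c$ at each call $c$. Define
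$$w_c=\frac{\mathbf 1\{c\text{ is designated}\}}{B_c}\sum_{e:\,b(e)=c}\bar y_em_e^+,\qquad\mu_c=\mathbb E\,w_c.$$
The vector $\mu$ is continuous in $\pi$, with entries in $[0,\bar p]$. Brouwer's theorem gives deterministic fees with $\pi=\beta\mu$.

Let $W=\sum_cB_c\mu_c$. Since $m_e$ depends only on the origin's type, (1) gives
$$\nu W=\mathbb E\sum_ey^*_em_e^+\ge\mathbb E\,CP-\sum_cB_c\pi_c.$$
Therefore
$$W\ge\mathbb E\,CP/(\nu+\beta). \tag{4}$$

*Quotas.* Fix the types and designations. Open calls are designated, so Lemma 1 applies with $G=\{c\}$ for each open call $c$. It gives the quotas $a_c$ of Lemma 2(i). An agent could book $(a_c/B_c)\bar y_e$ on each option of positive margin at each of his open calls. The responses therefore have total margin at least $\sum_ca_cw_c$. By (1) and Lemma 2(i),
$$\mathrm{Rev}\ge\sum_cB_cv_c. \tag{5}$$

*Loss from screening.* Let $c$ be a call at port $o$. Let $q_c^\circ\le q_c$ be the maximum in (2) taken over calls at other ports only. If $w_c>0$, the other calls of $o$ on this route are undesignated and have value zero. Hence $\min(w_c,q_c)=\min(w_c,q_c^\circ)$ in all cases.

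The value $w_c$ depends only on the type and designations of $o$, and $q_c^\circ$ depends only on those of the other ports. Their joint law is at most $\kappa$ times the product of their laws. Applying Jensen's inequality under the product law gives
$$\mathbb E\,v_c=\mu_c-\mathbb E\min(w_c,q_c^\circ)\ge\mu_c-\kappa\,\mathbb E\min(\mu_c,q_c). \tag{6}$$

*First bound.* Take $\beta=1$, so that $\mu=\pi$. Multiply (6) by $B_c$, sum, and apply Lemma 2(ii) on each route. This gives $(1+\kappa)\sum_cB_c\mathbb E\,v_c\ge W$. With (4) and (5), the expected revenue is at least $\mathbb E\,CP/((1+\kappa)(\nu+1))$.

*Second bound.* Take $\delta=\nu^{-1/4}$ and $\beta=\delta^{-3}$. We show that on each route
$$\sum_c\mathbb E\min(\mu_c,q_c)\le4\delta\sum_c\mu_c. \tag{7}$$
Calls with $\mu_c=0$ contribute nothing. For the others,
$$\min(\mu_c,q_c)\le\delta\mu_c+\mu_c\mathbf 1\{q_c>\delta\mu_c\}.$$
If $q_c>\delta\mu_c$, there is a *witness* $c'$ with $w_{c'}>\delta\mu_c+\beta\mu(c,c']$. We call $c'$ *near* if $\mu(c,c']\le\delta^2\mu_c$, and *far* otherwise.

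The near calls form a run after $c$ whose $\mu$-values total at most $\delta^2\mu_c$. By Markov's inequality, $c$ has a near witness with probability at most $\delta$.

If $c'$ is a far witness for $c$, then
$$\mu_c+\mu(c,c']\le2\mu(c,c']/\delta^2\le2\delta w_{c'}.$$
Fix $c'$ and apply this to the farthest upstream call for which it is a far witness. All calls with far witness $c'$ then have $\mu$-values totaling at most $2\delta w_{c'}$. Summing over $c'$ and taking expectations bounds the contribution of far witnesses by $2\delta\sum_c\mu_c$. The three contributions add up to (7).

By (5)–(7), the expected revenue is at least $(1-4\kappa\delta)W$, and (4) gives the second bound.

Both bounds are averages over the designations, so each is attained by some fixed designation. If $\nu=1$, every call is designated. ■

**Proof. (Remark 1)** Reduce each route's capacity by its number of calls, and apply the theorem. The reduced value of *CP* is at least $1-\rho$ times the original.

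Represent an agent's response $y$ as a flow. It passes from a source through one node for each O-D pair, then along a chain for each boarding call, then through one node for each route to a sink. Options enter a chain in decreasing order of length. The flows on the chain are thus the loads that this call places on the successive legs. By flow integrality, $y$ is a convex combination of integer flows $y^j$, each of which rounds every arc up or down.

Let $a^j$ be the vector of route totals of $y^j$. Then $y^j$ is the response to $a^j$. Otherwise, replacing $y^j$ in the combination by that response would improve on $y$ under the objective $g'$ of Lemma 1, within the original quotas.

For each agent, choose $j$ with $\mathrm{Rev}(y^j)\ge\mathrm{Rev}(y)$ and assign $a^j$. The load on a leg rises by at most one for each call on its route, which fits in the reserved space. ■

**Proof. (Theorem 3)** Suppose first that the method passes Step 1.

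*Running time.* Index the containers of each O-D pair consecutively, and store runs of containers with equal $u_i$. Choosing $L_c$ splits at most one run, so there are polynomially many runs. Each nonzero fee is $1/B_c$ times an integer combination of prices and previously set fees. By induction, all fees are multiples of $1/D$. They lie in $[0,\bar p]$, so all numbers have polynomial length.

*Responses.* The numbers $m_e-k\eta$ are nonzero multiples of $\eta$, and they are distinct on each route. They are positive exactly when $m_e>0$, and their order refines the order of the margins. We claim that the response to integer quotas is greedy: the agent takes the routes in order, and fills each quota with the remaining admissible containers of largest positive $m_e-k\eta$.

The response is integral and uses no option with negative commission. Suppose that it first departs from the greedy rule on route $r$. Then some container not booked on routes $1,\dots,r$ can be added to $r$, or can replace a worse one there. This gains at least $\varepsilon^r\eta$. Withdrawing the container from a later route loses at most $\varepsilon^{r+1}\bar p<\varepsilon^r\eta$, which contradicts optimality.

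In Step 6, $t_c$ therefore depends only on quotas that are already set. It is zero at a first call. Induction along each route shows that the quotas are nonnegative integers and that the responses are feasible.

*Revenue in one week.* Let $L_c$, $\gamma_{ic}$ and the final values $u_i$ be computed from the true types. Write $p_i$ for the price of container $i$. Each $u_i$ is zero or equals some margin, so
$$u_i=\sum_{c:\,i\in L_c}\gamma_{ic}\le p_i,\qquad\sum_iu_i=\sum_cB_cw_c. \tag{8}$$

At an open call, take the $a_c$ members of $L_c$ with the largest $\gamma_{ic}$, or all of them if there are fewer. Their $\gamma$-values total at least $a_cw_c$. Each one with $\gamma_{ic}>0$ that was not booked on an earlier route is available with margin at least $\gamma_{ic}$. The greedy margin at $c$ is therefore at least
$$a_cw_c-\sum_{i\in L_c:\ i\text{ is booked}}\gamma_{ic}.$$
By (8), the subtracted terms sum over all calls to at most $\mathrm{Rev}$. Equation (1) and Lemma 2(i) now give
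$$2\,\mathrm{Rev}\ge\sum_cB_cv_c. \tag{9}$$

*Expected revenue.* Condition on the designations, and let $W=\sum_cB_c\mathbb E\,w_c$. Let $c$ be the designated call of $o$ on $r$. Condition further on all observations used before $\pi_c$ is set. Then $F_c$ is a fixed function. The value $q_c$ is a fixed function of $\omega_{-o}$, because the later designated calls on $r$ belong to other ports.

We have $w_c=F_c(\omega_o)$ and $\pi_c=F_c(\tilde\omega_{o,r})$, and the pair $(\tilde\omega_{o,r},\omega_{-o})$ has the product law. Removing the further conditioning gives
$$\mathbb E\,\pi_c=\mathbb E\,w_c,\qquad\mathbb E\min(w_c,q_c)\le\kappa\,\mathbb E\min(\pi_c,q_c). \tag{10}$$
Both relations are trivial at undesignated calls. Since $w_c=v_c+\min(w_c,q_c)$, Lemma 2(ii) gives $W\le(1+\kappa)\sum_cB_c\mathbb E\,v_c$. By (9),
$$\mathbb E\,\mathrm{Rev}\ge\frac{W}{2(1+\kappa)}. \tag{11}$$

*Comparison with CP.* Split $CP=CP_1+CP_2$, where $CP_2$ is the revenue of $y^*$ from options that stay aboard through a first call.

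Spread the admissible part of $y^*$ evenly over the containers of each O-D pair. This gives amounts $z_{ic}\ge0$ with $\sum_cz_{ic}\le1$ and $\sum_iz_{ic}\le B_c$. For an admissible option $e$ of container $i$ at $c$, we have $p_i\le\pi(T(e))+u_i+\gamma_{ic}$, because $u_i$ never decreases. The choice of $L_c$ gives $\sum_iz_{ic}\gamma_{ic}\le B_cw_c$. With (8),
$$\sum_{i,c}p_iz_{ic}\le\sum_cB_c\pi_c+2\sum_cB_cw_c.$$
By (10), the right side has expectation $3W$.

Each option counted in $CP_1$ is admissible with probability at least $1/\nu$, independently of $\omega$. Averaging (11) over the designations shows that Steps 2–6 earn at least $\mathbb E\,CP_1/(6(1+\kappa)\nu)$.

*Step 1.* The Conservative Allocation solves a transportation problem in which total bookings on each route are at most its capacity. It uses each agent's route totals in an integer optimum as quotas. Any responses are then feasible, and under $g_e=p_k$ each agent earns at least his planned revenue. The cargo counted in $CP_2$ shares one leg on each route, so it is feasible for this transportation problem. Step 1 thus earns at least $CP_2$.

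Overall, the expected revenue is at least
$$\frac1{12\nu+1}\left(\mathbb E\,CP_2+\frac2{1+\kappa}\,\mathbb E\,CP_1\right),$$
and $\kappa\ge1$ completes the proof. ■

**Proof. (Remark 2)** With one route, nothing is booked on an earlier route, so (9) holds without the factor 2. Also $\gamma_{ic}=m_e^+$, so the term $u_i$ is not needed and $3W$ becomes $2W$. For $\kappa=1$, Steps 2–6 then earn at least $\mathbb E\,CP_1/(4\nu)$. Mixing with Step 1 gives the claim. ■

**Proof. (Theorem 4)** Take the route $h,1,h,2,\dots,h,\nu$ with capacity 1. Each O-D pair $(h,i)$ uses the single leg into port $i$, and has price 1 and demand 2. Then $CP=\nu$. The response at $h$ is a vertex of $\{0\le y_i\le2,\ \sum_iy_i\le a\}$. Feasibility requires $y_i\le1$, so no demand constraint is tight and at most one coordinate is positive. Thus $CAP\le1$.

For the second claim, take the cycle $1,2,3$ with capacity 2. The pairs $(1,2)$, $(1,3)$ and $(2,3)$ have prices $1,2,2$ and demands $3,3,1$. One container of each earns 5. By the same vertex argument, a feasible response at port 1 uses at most one O-D pair. With either pair, total revenue is at most 4. ■

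**Proof. (Theorem 5)** Let $\lambda=4K$ and $L=2^K$, so that $n=2L\lambda^K$. The capacity is 1. Draw a state $i\in\{1,\dots,K\}$ with probability $z2^{-i}$, where $z$ normalizes, and draw a port $s$ uniformly. The ports $s+h\lambda^i$ (mod $n$), for $0\le h<L$, are *active*. For each $j\le K$, an active port has one container of price $2^j$ that travels $\lambda^j$ legs. Other ports have no demand. In state $i$, all containers with $j=i$ fit together, so $\mathbb E\,CP\ge zLK$.

Fix a commission. A port has the same type whenever it is active, so it always ranks the same index $j$ first. It can feasibly book at most one unit, and it therefore books only that index. Let $f_j$ be the fraction of ports whose first choice is $j$.

In state $i$, the expected revenue from indices $j\le i$ is at most $L\sum_{j\le i}f_j2^j$. For $j>i$, the containers of index $j$ from $\lambda^{j-i}$ consecutive active ports share a leg. At most $L\lambda^{i-j}+1$ units of index $j$ can then be booked. The indices $j>i$ earn at most
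$$L2^i\sum_{h\ge1}(2/\lambda)^h+\sum_{j\le K}2^j\le L2^i/K+2L.$$
Therefore
$$\mathbb E\,CAP\le z\sum_{i=1}^K2^{-i}\Big(L\sum_{j\le i}f_j2^j+\frac{L2^i}K+2L\Big)\le z(2L+L+2L)=5zL.$$
Finally, $n=2(8K)^K$ gives $K=\Omega(\log n/\log\log n)$. ■

**Proof. (Remark 3)** Average the inequality of Theorem 5 over the random commission. For some $\omega$ in the support, the expected value of $CAP(\omega)$ is then at most $(5/K)\,CP(\omega)$.

For the second claim, take a cycle of $n+1$ ports with capacity 1. Each of the first $n$ ports independently has, with probability $1/n$, one container of price 1 for the last port. All $n$ containers can be present together. With fixed quotas, the amounts that the ports book when they have cargo must therefore sum to at most 1. The expected revenue is at most $1/n$, whereas $\mathbb E\,CP=1-(1-1/n)^n>1/2$. ■
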